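\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathsf{Pr}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{The Price of a Signal and Near-Optimal Priority Policies for Multi-State Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study restless bandits whose arms are hidden Markov chains with any number of states. A play yields a reward and a noisy signal, and does not affect the chain. We assume that the signal matrix is positive, and that either it has full row rank, or its rows are strictly ordered and the transition matrix is $\mathrm{TP}_2$. We prove that with $M$ plays per step the optimal average reward is at least $1-6\sqrt{\kappa/M}$ times the value of Whittle's relaxation. The constant $\kappa$ depends only on the signal matrices, and not on the number of arms, the rewards or the transition matrices. Neither indexability nor mixing is needed, and the order $M^{-1/2}$ is best possible. For every $M$, including $M=1$, we also give an explicit policy that earns a constant fraction of the relaxed value. The main tool is a structural theorem for one arm: a free signal is never worth more than the price of $\kappa$ plays, whatever the horizon or discount factor.
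\end{abstract}

\section{Introduction}

A transmitter that chooses among fading channels faces a restless multi-armed bandit (RMAB) with hidden states. Every arm keeps evolving, and a play returns only a noisy signal, such as an acknowledgment. RMABs are PSPACE-hard \cite{PT}. Whittle \cite{Whittle} proposed to enforce the budget of plays only on average, which separates the arms. The basic question about this approach is how much of the relaxed value a feasible policy can earn. The usual answers are asymptotic: the dynamics are fixed, a stability condition is imposed, and the number of arms grows \cite{WW,Hong}.

For two-state arms there are index results under perfect observation \cite{LZ} and under noisy observation \cite{MMG,LWZ}. Guha, Munagala and Shi \cite{GMS} gave a $(2+\epsilon)$-approximation for positively correlated two-state arms whose state is revealed by a play. This is the closest earlier result to ours. With more states, the myopic policy is optimal for some identical channels \cite{OT}, and threshold and index policies are studied in \cite{Liu,KMK,MKK}. Indexability can fail with three states \cite{LJ}; see \cite{NM} for a survey. Meshram and Kaza \cite{MK} considered multi-state arms with noisy signals under the $\mathrm{TP}_2$ conditions of Lovejoy \cite{Lovejoy}. They treated indexability for two models with restarts. For their Model 1, which has no restart, they proposed a rollout policy and evaluated it numerically. To our knowledge, no guarantee uniform in the number of arms and in their dynamics was known for multi-state arms with noisy signals.

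We prove such guarantees for Model 1 when both actions have the same transition matrix, as in channel access. Theorem~\ref{thm:many} shows that Whittle's relaxation is tight up to a factor $1-O(M^{-1/2})$. Theorem~\ref{thm:catch} turns any solution of the relaxation into an explicit policy that loses only a constant factor. The arms may all be different, may mix arbitrarily slowly, and may earn all their reward in rare states. Two signal values are enough for any number of states. The difficulty is that a missed play loses information, and with noisy signals no finite number of later plays reveals the state. Theorem~\ref{thm:price} shows that the loss can nevertheless be repaid in full by a bounded number of plays.

Section~\ref{sec:model} describes the model. Section~\ref{sec:structure} contains the structural results and Section~\ref{sec:policy} the policies. Section~\ref{sec:examples} gives examples that show the limits of the results. The proofs are in the Appendix.

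\section{Model Description}
\label{sec:model}

There are $N$ independent arms. Arm $i$ has a hidden Markov chain $X_{t,i}$ on $\mathcal S=\{1,\dots,n\}$, $n\ge2$. The chain has transition matrix $P_i$ under both actions and starts from a stationary distribution. If the arm is played in state $x$, it earns $r_i(x)\ge0$ and emits signal $k\in\mathcal O=\{1,\dots,K\}$ with probability $Q_i(x,k)$. If it is not played, it earns and emits nothing. The decision maker sees only the signals. An observed random reward is covered by making it part of the signal, with $r_i$ its mean.

At most $M$ arms are played at each step. Let $a_{t,i}\in\{0,1\}$ indicate a play. The optimal average reward is
\[
J^*=\sup_\phi\ \liminf_{T\to\infty}\frac1T\,\E_\phi\sum_{t<T}\sum_{i=1}^N a_{t,i}\,r_i(X_{t,i}).
\]
A \emph{relaxed solution} consists of a horizon $H$ and a randomized $H$-step policy for each arm, such that $\sum_i p_i\le M$. Here $p_i$ is the expected number of plays per step of arm $i$, and we write $R_i$ for its expected reward per step. Whittle's bound $U$ is the supremum of $\sum_iR_i$ over relaxed solutions. We have $J^*\le U$, since a single-arm policy can simulate the other arms.

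A nonnegative matrix is $\mathrm{TP}_2$ if all its $2\times2$ minors are nonnegative. This property is preserved by products and by positive scaling of rows and columns.

\begin{definition}[Regular arm]
Let $\gamma,\eta>0$. An arm is \emph{$(\gamma,\eta)$-regular} if all entries of $Q$ are at least $\eta$ and one of the following holds.
\begin{itemize}
\item[(A)] $P$ is $\mathrm{TP}_2$, and some $\chi:\mathcal O\to[0,1]$ satisfies $(Q\chi)(x+1)\ge (Q\chi)(x)+\gamma$ for all $x<n$.
\item[(B)] $P$ is arbitrary, and $\|\pi Q-\pi'Q\|_1\ge\gamma\|\pi-\pi'\|_1$ for all beliefs $\pi,\pi'$.
\end{itemize}
\end{definition}

The condition on $Q$ in (A) holds for some $\gamma$ whenever the rows of $Q$ are distinct and stochastically increasing. Thus (A) is a strict form of the assumptions in \cite[Lemma 2]{MK}, without monotone rewards. Condition (B) is the observability condition of \cite{EKM,GMR}, and holds for some $\gamma$ whenever $Q$ has rank $n$. From now on all arms are $(\gamma,\eta)$-regular, so that $\gamma\le1$ and $\eta\le1/2$. The letter $C$ denotes absolute constants.

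\subsection{A single-armed bandit in a random environment}

To one arm, the other arms look like an environment that sets prices and sometimes forbids a play. Fix a horizon $T$. An \emph{environment} is a finite-valued process $(\omega_t)$ with known law, independent of the arm, where $\omega_t$ is seen before the decision at time $t$. The path $\omega_0,\dots,\omega_t$ determines a reward vector $r_t\ge0$, a price $\lambda_t\in[0,\lambda]$ and a blocking indicator $B_t$. A play is allowed only if $B_t=0$, and then it earns $r_t(X_t)-\lambda_t$.

We use unnormalized beliefs, which are row vectors $u\ge0$ of mass $\|u\|=\sum_xu(x)$. Inequalities and absolute values are entrywise. So is the product $uf$ with a function $f$ on $\mathcal S$, while $u\cdot f$ is the inner product. Put $Q_k=\mathrm{diag}\,Q(\cdot,k)$, and let $\E_t$ be expectation given $\omega_0,\dots,\omega_t$. The dynamic program is $V_T=0$ and
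\begin{equation}
V_t(u)=\max\Big\{\E_tV_{t+1}(uP),\ \ u\cdot(r_t-\lambda_t)+\E_t\sum_kV_{t+1}(uQ_kP)\Big\},
\label{eq:dp}
\end{equation}
with the second option absent when $B_t=1$. Each $V_t$ is a maximum of finitely many linear functions. It is therefore sublinear, that is, positively homogeneous and subadditive.

\section{Structural Results}
\label{sec:structure}

We first need a forgetting property. It says that after many signals, the current state adds little information about the initial state. It holds even conditionally on a very unlikely current state. Let $\rho=e^{-\gamma^2/24}$.

\begin{lemma}[Forgetting]
\label{lem:forget}
Let $X_0,\dots,X_t$ be a Markov chain with any initial law and time-varying transition matrices, which are $\mathrm{TP}_2$ in case (A). A deterministic policy observes signals through $Q$ at some of the times $0,\dots,t-1$, producing a history $h$. There are distributions $\nu_h$ on $\mathcal S$ such that, for all $f:\mathcal S\to[0,1]$, all $j\ge0$ and all $x$ with $\prob(X_t=x)>0$,
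\[
\E\Big[\,\big|\E[f(X_0)\mid h,X_t]-\nu_h\cdot f\big|\ \mathbf 1\{h\text{ has at least }j\text{ signals}\}\ \Big|\ X_t=x\Big]\le n^2\rho^{\,j}.
\]
\end{lemma}

Exponential filter stability under (B) is due to Golowich, Moitra and Rohatgi \cite{GMR}. Our proof adapts their idea of contracting the square root of a divergence, using a potential that also works under (A). We now state the main structural result.

\begin{theorem}[Price of a signal]
\label{thm:price}
There is a constant $\kappa=\kappa(n,\gamma,\eta)$ with
\[
1\le\kappa\le C\,n\,\gamma^{-2}\ln^2\frac{n}{\gamma\eta}
\]
such that the following holds for every horizon, environment and time $t$. If $u=\sum_ku_k$ and $u_k\ge\eta u$ for every $k$, then
\[
\sum_kV_t(u_k)-V_t(u)\le\kappa\lambda\|u\|.
\]
\end{theorem}

The vectors $u_k=\pi Q_kP$ satisfy the hypothesis with $u=\pi P$. Take $r_t=\beta^tr$ and $\lambda_t=\beta^tW$, and let $T\to\infty$. In the notation of \cite{MK}, the discounted value function with subsidy $W\ge0$ then satisfies
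\[
\sum_k\sigma(k\mid\pi,1)\,V^*(\Gamma(\pi,1,k))-V^*(\pi P)\le\kappa W
\]
for every belief $\pi$, every $r\ge0$ and every $\beta<1$.

The idea of the proof is as follows. Let $D$ be the largest value of one noisy bit about the state. A player who lacks the bit guesses it, plays at every step, and imitates a player who has it. This costs extra only when the informed player is idle, and at those steps the imitator collects spare signals. Enough spare signals almost replace the bit. Even a small error could be expensive over a long horizon, so we do not bound errors by future rewards. Instead we repair each error by buying more information, at a cost proportional to $D$. This gives $D\le Cs\lambda+D/2$, where $s$ is the number of spare signals. The full proof is in the Appendix.

\section{Priority Policies}
\label{sec:policy}

Fix a relaxed solution. Discard arms with $p_i=0$, and number the others so that $R_i/p_i$ is nonincreasing. In a \emph{priority policy} the arms decide in this order at each step. Let $Z_{t,i}=\sum_{j\le i}a_{t,j}$. Arm $i$ is blocked when $Z_{t,i-1}=M$. It uses only its own signals, its own randomization and the process $Z_{\cdot,i-1}$. That process is therefore an environment for arm $i$.

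Each arm has a \emph{reference policy}, which depends on a parameter $\alpha\in(0,1]$. With probability $1-\alpha$ it never plays. Otherwise it waits for a time uniform on $\{0,\dots,H-1\}$ and then repeats the $H$-step policy, discarding old signals at each repetition. By stationarity its actions $\tilde a_{t,i}$ satisfy
\begin{equation}
\E\,\tilde a_{t,i}\le\alpha p_i\quad(t\ge0),\qquad
\E\,\tilde a_{t,i}\,r_i(X_{t,i})=\alpha R_i\quad(t\ge H).
\label{eq:ref}
\end{equation}

\subsection{Tightness of the relaxation}

\begin{theorem}
\label{thm:many}
For all $N$ and $M$, all rewards and all $(\gamma,\eta)$-regular arms,
\[
J^*\ \ge\ \Big(1-6\sqrt{\kappa/M}\Big)\,U .
\]
The same bound holds for the supremum over priority policies.
\end{theorem}

Theorem~\ref{thm:price} and a minimax argument let each arm match its reference reward at unblocked steps, using at most $\kappa$ extra plays for each blocked reference play. These extra plays block later arms, which then make extra plays of their own. We show in the Appendix that a reserve of $5\sqrt{\kappa M}$ plays per step keeps this cascade under control.

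\subsection{The catch-up policy}

Theorem~\ref{thm:many} says nothing for small $M$, and its policy depends on the law of the environment. The next policy works for every $M$ and uses only the observed blocking.

Each arm runs its reference policy on simulated signals. When that policy asks for a play, the arm starts a \emph{job}, which produces the requested signal from real plays made at that time or later. A job consists of a random number of stages, and stage $j$ uses
\[
k_j=\big\lceil24\gamma^{-2}\ln(2j^2n^2/\eta)\big\rceil
\]
plays. The \emph{record} $\varrho$ lists the simulated signal and the number of stages of each finished job. Probabilities in the algorithm are conditional on $\varrho$, and real signals are discarded after their stage.

\medskip
\noindent\textbf{Algorithm 1: one job of the catch-up policy.}
\begin{enumerate}
\item Let $t^*$ be the next play time of the reference policy, given the simulated signals. If $t^*$ is in the future, stay idle until then. Let $t_1$ be the current time and set $j=1$.
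\item Let $F_1(x,\cdot)$ be the law of the reference signal at $t^*$ given $\varrho$ and $X_{t_1}=x$, as defined in Appendix~D.
\item Play at every unblocked step until $k_j$ signals $z$ are collected. Let $t_{j+1}$ be the time just after the last of them. Let $\nu_z$ be given by Lemma~\ref{lem:forget} on $[t_j,t_{j+1}]$.
\item With probability $1/2$, draw the simulated signal from $\nu_zF_j$ and end the job.
\item Otherwise put $F_{j+1}=2A_jF_j-G_j$, increase $j$ and return to step 3. Here
\[
A_j(x,x')=\prob(X_{t_j}=x'\mid X_{t_{j+1}}=x),\qquad G_j(x,\cdot)=\E[\nu_zF_j\mid X_{t_{j+1}}=x].
\]
\end{enumerate}

Step 5 cancels the bias of step 4, in the spirit of randomized debiasing \cite{RG}. Following simulated single-arm policies is also the idea of \cite{Hong} for fully observed arms.

\begin{theorem}
\label{thm:catch}
Let $\bar k=49\gamma^{-2}\ln(8n^2/\eta)$ and $\alpha=1/\bar k$. For all $N$ and $M$ and every relaxed solution, the catch-up policy has average reward at least $\sum_iR_i/(2\bar k)$. In particular,
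\[
J^*\ \ge\ \frac{\gamma^2}{98\ln(8n^2/\eta)}\,U .
\]
\end{theorem}

The single-arm policies need not be optimal. They may, for example, be computed by rollout.

\section{Examples and Discussion}
\label{sec:examples}

\emph{The order $M^{-1/2}$ in Theorem~\ref{thm:many} is best possible.} Take $2M$ two-state arms with rewards $(0,1)$ and a small switching probability $q$. The signal reports the state correctly with probability $2/3$, so $\gamma=\eta=1/3$. An arm can test for $\sqrt H$ steps and continue only if most signals are good. Hence $U\ge(1-o(1))M$ as $q\to0$. Even with the states visible, the reward per step is at most
\[
\E\min\{M,\mathrm{Bin}(2M,\tfrac12)\}=M-\frac M2\binom{2M}{M}4^{-M}\le M-\frac{\sqrt M}4 .
\]
So $J^*\le(1-1/(5\sqrt M))U$ for small $q$.

\emph{Theorem~\ref{thm:price} needs strict ordering in (A).} Let states $1,2$ move to $2$ and states $3,4$ move to $3$. Let a binary signal have success probabilities $(\frac14,\frac12,\frac12,\frac34)$, and take $r=(0,0,1,1)$, $\lambda_t=\frac12$ and $\pi=(\frac12,0,0,\frac12)$. Both matrices are $\mathrm{TP}_2$. Only the signal at time $0$ is informative. Thus $V_1(\pi P)=0$, while $\sum_kV_1(\pi Q_kP)=(T-1)/8$.

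\emph{Under (B), the factor in Theorem~\ref{thm:catch} must be polynomially small in $\gamma$.} Let $M=1$, $L=N^2$ and $\mathcal A=\{0,\dots,N-1\}\cup\{N,2N,\dots,(N-1)N\}$. Every residue modulo $L$ is a difference of two elements of $\mathcal A$. Each arm runs through cycles of length $3L$, with uniform initial phase. At each phase in $\mathcal A\cup(L+\mathcal A)$ it draws a uniform share in $\mathbb Z_L$. The state consists of the phase, the current share (zero if none is drawn) and the sum $S\in\mathbb Z_L$ of the shares in this cycle. The reward is $1$ at phase $2L+S$ and $0$ otherwise. The signal shows the whole state with probability $1/L$, and otherwise the phase and current share. It is then replaced by a uniform symbol with probability $1/(8N)$. So (B) holds with $\gamma=1/(2L)$, and $n$ and $1/\eta$ are polynomial in $N$.

After learning its phase, an arm can play at its $4N-2$ share times and at the indicated reward time. This earns more than $1/2$ per cycle. Using each arm with probability $3/4$ gives $U\ge1/(8N)$.

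To bound $J^*$, reveal the phases and remove the uniform noise. Two cycles that start less than $L$ steps apart have a common share time. Hence cycles with all shares observed occur at rate at most $1/L$. Signals that show the whole state also occur at rate at most $1/L$. Until one of these two events happens in a cycle, its final sum is conditionally uniform and a play earns at most $1/L$ in expectation. Therefore $J^*\le3/L$ and $J^*/U\le24/N<34\sqrt\gamma$. In particular, no constant factor holds for all hidden Markov arms.

\section{Concluding Remarks}

For regular hidden Markov arms, the loss relative to Whittle's relaxation is bounded in terms of the signals and the number of plays alone. The bound is uniform over the number of arms and their dynamics, and it does not rely on indexability.

The results have limits. They require that playing does not change the hidden chain, and the multi-armed guarantees concern average reward. The constants are large. We make no claim about the Whittle index policy itself, and we do not know whether the policy of Theorem~\ref{thm:many} can be computed efficiently. It is also open whether, under (A), the factor in Theorem~\ref{thm:catch} can be made an absolute constant.

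\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:forget}}

Reweight the law by a positive function of $X_t$ so that $X_t$ becomes uniform on its support. The hidden process is still Markov, and its transition matrices change by positive row and column scalings. The signal matrix is unchanged, and so are all conditional laws given $X_t$. We work under the new law and let $\nu_h$ be the law of $X_0$ given $h$.

Conditioning on $X_t=x$ now increases the mean of a nonnegative variable by a factor at most $n$. Also, $f$ is a constant plus a combination of $n-1$ functions $g=\mathbf 1\{x\ge m\}$, with coefficients in $[-1,1]$. It thus suffices to prove the unconditional bound $\rho^j$ for each such $g$.

At an intermediate point, let $\pi$ be the current belief. Let $\bar g(x)$ be the mean of $g(X_0)$ given the history and the current state $x$. In case (A), $\bar g$ is nondecreasing on the support of $\pi$. Indeed, a signal leaves $\bar g$ unchanged. A transition to $x'$ averages it with weights proportional to $\pi(x)P(x,x')$, and these increase with $x'$ in likelihood ratio order.

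With $\|\cdot\|_\pi$ the $L^2(\pi)$ norm, define
\[
\Phi=\min_{c\in\mathbb R}\ \big(\|(\bar g-c)_+\|_\pi+\|(\bar g-c)_-\|_\pi\big).
\]
Initially $\Phi\le1$. By conditional Jensen, a transition does not increase $\Phi$. We claim that a signal multiplies its mean by at most $\rho$.

Take a minimizer $c$ and call the two norms $\sigma_\pm$. When $\sigma_\pm>0$, put $\pi^\pm=\pi(\bar g-c)_\pm^2/\sigma_\pm^2$. Let $\mathrm{BC}(p,q)=\sum\sqrt{pq}$, and recall that $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$, where TV is total variation distance.

The right derivative of $\sigma_+$ in $c$ is $-\mathrm{BC}(\pi^+,\pi)$. That of $\sigma_-$ is at most $\sqrt{\pi(\bar g\le c)}$. By minimality, $\mathrm{BC}(\pi^+,\pi)^2\le\pi(\bar g\le c)$. Cauchy--Schwarz gives $\mathrm{BC}(\pi^+,\pi)^2\le\pi(\bar g>c)$. Hence $\mathrm{TV}(\pi^+,\pi)\ge1-1/\sqrt2$, and the same holds for $\pi^-$ by symmetry.

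Next, $\mathrm{TV}(\pi^\pm Q,\pi Q)\ge\gamma\,\mathrm{TV}(\pi^\pm,\pi)$. Under (B) this is the assumption. Under (A), $\pi^\pm$ has a monotone density with respect to $\pi$, so the tail sums of $\pi^\pm-\pi$ all have one sign. Summation by parts gives
\[
\mathrm{TV}(\pi^\pm Q,\pi Q)\ge|(\pi^\pm-\pi)\cdot Q\chi|\ge\gamma\sum_{m=2}^n\Big|\sum_{x\ge m}(\pi^\pm-\pi)(x)\Big|\ge\gamma\,\mathrm{TV}(\pi^\pm,\pi).
\]
After signal $k$, and with the same $c$, the norms become $\sigma_\pm\sqrt{\pi^\pm Q(k)/\pi Q(k)}$; a zero norm stays zero. Their means are $\sigma_\pm\mathrm{BC}(\pi^\pm Q,\pi Q)\le\rho\sigma_\pm$, since $(1-1/\sqrt2)^2>1/12$. This proves the claim.

So $\Phi\rho^{-\#\text{signals}}$ is a supermartingale, and $\E[\Phi\,\mathbf 1\{\#\text{signals}\ge j\}]\le\rho^j$ at time $t$. Finally, $\nu_h\cdot g=\pi\cdot\bar g$ and $\pi\cdot|\bar g-\pi\cdot\bar g|\le\|\bar g-c\|_\pi\le\Phi$. \qed

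\subsection{Proof of Theorem~\ref{thm:price}}

Say that $u$ is \emph{$L$-close} to $v$ if $av\le u\le ae^Lv$ for some $a>0$. If two vectors are $L$-close, then each is $L$-close to their sum. The next lemma bounds the value of general information by that of noisy bits. Part (i) is a garbling argument in the sense of \cite{Blackwell}.

\begin{lemma}
\label{lem:split}
Let $V$ be sublinear, with $V(uf)+V(u(1-f))-V(u)\le D\|u\|$ for all $u\ge0$ and $f:\mathcal S\to[\frac13,\frac23]$. Put $\psi(L)=19n(L+\ln4n)D$.
\begin{itemize}
\item[(i)] If $u=\sum_iu_i$ and each $u_i$ is $L$-close to $u$, then $\sum_iV(u_i)-V(u)\le\psi(L)\|u\|$.
\item[(ii)] Suppose $V\ge0$ and $V(\mu)=0$ for a probability vector $\mu$. If each $w_i$ is $L$-close to $\mu$, $L\ge1$, and $\sum_iw_i\le\delta\mu$, then $\sum_iV(w_i)\le2\delta\psi(L)$.
\item[(iii)] If $\epsilon u\le m\le u$ and $\zeta u\le w\le u$, where $0<\zeta\le\epsilon\le\frac12$, then
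\[
V(m)+V(w)-V(m+w)\le C\psi(\ln\tfrac1\epsilon)\|m\|+C\ln\tfrac1\zeta\ \psi(\ln\tfrac1\zeta)\|w\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) For each state $y$, observe $j=\lceil18(L+\ln4n)\rceil$ independent bits with success probability $\frac13+\frac13\mathbf 1\{x=y\}$ in state $x$. This raises the total value by at most $njD\|u\|\le\psi(L)\|u\|$. By Hoeffding's inequality, majority votes identify every $x$ with error probability at most $ne^{-j/18}\le e^{-L}/4$. Let $E(x,y)$ be the probability of the guess $y$. Then $\|I-E\|_\infty\le e^{-L}/2$, so $\|E^{-1}-I\|_\infty\le e^{-L}$.

Write $u_i=uf_i$. Off the support of $u$, give all the $f_i$ their values at one fixed point of the support. Then $\sum_if_i=1$ and $\max f_i\le e^L\min f_i$. Hence the functions $g_i=E^{-1}f_i$ are nonnegative and sum to $1$. Put $v_y=uE(\cdot,y)$. Since $u_i=\sum_yg_i(y)v_y$, sublinearity gives $\sum_iV(u_i)\le\sum_yV(v_y)\le V(u)+\psi(L)\|u\|$.

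(ii) Apply (i) to the $w_i$ together with $2\delta\mu-\sum_iw_i$, which lies between $\delta\mu$ and $2\delta\mu$.

(iii) Let $j_0=\lceil\log_2(1/\zeta)\rceil$. First merge $w$ with $2^{-j_0}m$. These vectors are $2\ln(1/\zeta)$-close and have total mass at most $2\|w\|$. Then, for $j=j_0,\dots,1$, merge $w+2^{-j}m$ with $2^{-j}m$. These are $(j+1+\ln(1/\epsilon))$-close and have total mass $\|w\|+2^{1-j}\|m\|$. Apply (i) to each merge and add.
\end{proof}

\paragraph{Step 1: reductions.} Extend time past $T$ by unblocked steps with zero rewards and prices. At a blocked time, $V_t(u)=\E_tV_{t'}(uP^{t'-t})$, where $t'$ is the next unblocked time. The hypothesis $u_k\ge\eta u$ survives multiplication by $P$, so it suffices to treat unblocked times. Renumber these consecutively. Then \eqref{eq:dp} holds with both options available and with $P$ replaced by a power $P_t$ of $P$, which is known at step $t+1$. In case (A) each $P_t$ is $\mathrm{TP}_2$.

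Let $D$ be the least constant for which the hypothesis of Lemma~\ref{lem:split} holds for all $V_t$ and all environment paths. It is finite because the horizon is finite. Put $\Lambda=\ln(n/(\gamma\eta))>1$ and $\Psi=n\Lambda D$. We will show that $D\le C\gamma^{-2}\Lambda\lambda$. The theorem then follows from Lemma~\ref{lem:split}(i) with $L=\ln(1/\eta)$.

For a large absolute constant $C_0$, chosen at the end, let
\[
s=\lceil C_0\gamma^{-2}\Lambda\rceil,\qquad t_0=3s,\qquad\epsilon=n^2\rho^s,\qquad\delta_t=n^2\rho^{t-s}\quad(t\ge t_0).
\]
For large $C_0$ we have $\epsilon\le1/6$ and $\rho^s\le1-\rho$. Hence $\delta_t\le\epsilon/2$ and $\sum_t\delta_t\le\epsilon$. Also $\ln(1/\delta_t)\le t$ and $\ln(2/\epsilon)\le s$. The constants $C$ in Steps 2--5 do not depend on $C_0$.

Fix a time, call it $0$, and condition on the environment so far. Fix a probability vector $\pi$ and functions $f^0,f^1:\mathcal S\to[\frac13,\frac23]$ with $f^0+f^1=1$. We must bound $V_0(\pi f^0)+V_0(\pi f^1)-V_0(\pi)$.

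Let $\mu_t=\pi P_0\cdots P_{t-1}$. Choose a linear function $\ell_t\le V_t$ with $\ell_t(\mu_t)=V_t(\mu_t)$, known at time $t$. Put $\Delta_t=V_t-\ell_t\ge0$. All parts of Lemma~\ref{lem:split} apply to $\Delta_t$, with $\mu=\mu_t$. We omit time subscripts when a history determines them.

\paragraph{Step 2: the informed policy.} Fix $\theta\in\{0,1\}$; we suppress it in most of the notation. The informed policy plays at steps $0,\dots,t_0-1$. It then takes optimal deterministic actions for the prior $\pi f^\theta$, and idles once the horizon has passed. Let $\tau$ be the time just after its $s$th idle step. This time is bounded.

Fix the environment path. For $t\ge t_0$, let $\mathcal H_t$ be the set of signal histories of this policy at time $t$ with $\tau\ge t$. Call $h\in\mathcal H_t$ \emph{terminal} if $\tau=t$ and \emph{continuing} otherwise. For $t>t_0$, let $h^-\in\mathcal H_{t-1}$ be its parent. Under the prior $\pi$, define
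\[
u_h(x)=\prob(h,X_t=x),\qquad f_h(x)=\E[f^\theta(X_0)\mid h,X_t=x],\qquad\hat f_h=\nu_h\cdot f^\theta .
\]
The informed player's unnormalized belief is $u_hf_h$. Both $f_h$ and the scalar $\hat f_h$ lie in $[\frac13,\frac23]$ and are known at time $t$. Moreover $\eta^t\mu_t\le u_h\le\mu_t$. Every $h\in\mathcal H_t$ has at least $t-s$ signals, so Lemma~\ref{lem:forget} gives
\begin{equation}
\sum_{h\in\mathcal H_t}u_h\,|f_h-\hat f_h|\le\delta_t\mu_t .
\label{eq:close}
\end{equation}
For $h\in\mathcal H_{t+1}$, the vector $u_h(f_h-\hat f_{h^-})$ is $u_{h^-}(f_{h^-}-\hat f_{h^-})$ multiplied by $Q_kP_t$ or by $P_t$. Using \eqref{eq:close} at times $t$ and $t+1$, we get
\begin{equation}
\sum_{h\in\mathcal H_{t+1}}|\hat f_h-\hat f_{h^-}|\,u_h\le2\delta_t\mu_{t+1}.
\label{eq:move}
\end{equation}

Define weights by $a_h=1$ on $\mathcal H_{t_0}$ and $a_h=a_{h^-}\min\{1,\hat f_{h^-}/\hat f_h\}$ afterwards. Put $c_h=a_h\hat f_h$. Both weights are nonincreasing along a history, and $a_{h^-}-a_h\le3|\hat f_h-\hat f_{h^-}|$.

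Now unroll \eqref{eq:dp}, setting aside the weight $a_{h^-}-a_h$ on arrival at $h$. Credit the net reward $g_t=r_t-\lambda_t$ at every step, including idle steps. Since $r_t\ge0$, each of the $t_0$ forced steps and $s$ idle steps needs a correction of at most $\lambda$ per unit mass. Therefore
\begin{align}
V_0(\pi f^\theta)\le{}&4s\lambda\|\pi f^\theta\|+\E\Big[\sum_{t<t_0}(\pi f^\theta)P_0\cdots P_{t-1}\cdot g_t+\sum_{h\text{ cont.}}a_h(u_hf_h)\cdot g\notag\\
&+\sum_h(a_{h^-}-a_h)V(u_hf_h)+\sum_{h\text{ term.}}a_hV(u_hf_h)\Big].
\label{eq:informed}
\end{align}
Here $\E$ averages over the environment, and sums that involve $h^-$ run over times $t>t_0$.

\paragraph{Step 3: the imitator.} Consider the following policy for the prior $\pi$. It plays for $t_0$ steps and then picks $\theta$ with probability $\nu_h\cdot f^\theta$. These probabilities sum to one, because $\nu_h$ does not depend on $\theta$ at time $t_0$. It keeps playing at every step. It passes to informed policy $\theta$ the signals that policy asks for, and stores the others as spare signals.

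On arrival at $h$ it quits with probability $1-c_h/c_{h^-}$. It then discards the spare signals and acts optimally. If it reaches a terminal $h$ without quitting, it acts optimally using also its $s$ spare signals $z$. With $u_{h,z}(x)=\prob(h,z,X_\tau=x)$, this gives
\begin{align}
V_0(\pi)\ge\E\Big[&\sum_{t<t_0}\mu_t\cdot g_t+\sum_\theta\Big(\sum_{h\text{ cont.}}c_hu_h\cdot g\notag\\
&+\sum_h(c_{h^-}-c_h)V(u_h)+\sum_{h\text{ term.}}c_h\sum_zV(u_{h,z})\Big)\Big].
\label{eq:imitator}
\end{align}

Let $\xi_t=\sum a_hu_h(f_h-\hat f_h)$, summed over continuing $h\in\mathcal H_t$. By \eqref{eq:close}, $|\xi_t|\le\delta_t\mu_t$. Add \eqref{eq:informed} over $\theta$, subtract \eqref{eq:imitator}, and write $V=\ell+\Delta$. For each $\theta$, the arguments of $\ell_{t+1}$ add up to $\xi_tP_t-\xi_{t+1}$. The two vectors $\xi_{t_0}$ sum to zero. Dropping the nonpositive terms $-(c_{h^-}-c_h)\Delta(u_h)$, we obtain
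\begin{equation}
V_0(\pi f^0)+V_0(\pi f^1)-V_0(\pi)\le4s\lambda+\sum_\theta\E[\Sigma_1+\Sigma_2+\Sigma_3],
\label{eq:three}
\end{equation}
where
\begin{align*}
\Sigma_1&=\sum_{t\ge t_0}\big[\xi_t\cdot g_t+\ell_{t+1}(\xi_tP_t)-\ell_t(\xi_t)\big],\qquad
\Sigma_2=\sum_h(a_{h^-}-a_h)\Delta(u_hf_h),\\
\Sigma_3&=\sum_{h\text{ term.}}a_h\Big[\Delta(u_hf_h)-\hat f_h\sum_z\Delta(u_{h,z})\Big].
\end{align*}

\paragraph{Step 4: the terms $\Sigma_1$ and $\Sigma_2$.} Let $v=\mu_t+\xi_t/(2\delta_t)$, so that $\mu_t/2\le v\le3\mu_t/2$. Playing and ignoring the signal gives
\[
\ell_t(v)+\Delta_t(v)=V_t(v)\ge v\cdot g_t+\E_t\ell_{t+1}(vP_t).
\]
By \eqref{eq:dp}, $r_t\ge0$ and Lemma~\ref{lem:split}(i),
\[
\ell_t(\mu_t)=V_t(\mu_t)\le\mu_t\cdot g_t+\lambda+\psi(\ln\tfrac1\eta)+\E_t\ell_{t+1}(\mu_tP_t).
\]
Lemma~\ref{lem:split}(ii) gives $\Delta_t(v)\le3\psi(2)$. Subtracting the two displays shows that the $t$th term of $\Sigma_1$ has conditional mean at most $C\delta_t(\lambda+\Psi)$. Thus $\E\Sigma_1\le C\epsilon(\lambda+\Psi)$.

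By \eqref{eq:move}, the vectors $(a_{h^-}-a_h)u_hf_h$ with $h\in\mathcal H_{t+1}$ sum to at most $6\delta_t\mu_{t+1}$. Each nonzero one is $Ct\Lambda$-close to $\mu_{t+1}$. Lemma~\ref{lem:split}(ii) gives $\Sigma_2\le C\Psi\sum_tt\delta_t$.

\paragraph{Step 5: the term $\Sigma_3$.} Fix the environment path and a terminal $h\in\mathcal H_t$. Given $h$, the hidden process is Markov, with transition matrices changed by positive row and column scalings. The spare signals are emitted through $Q$ at $s$ fixed times. Let $f_{h,z}(x)=\E[f^\theta(X_0)\mid h,z,X_t=x]$. Lemma~\ref{lem:forget} gives numbers $\tilde f_{h,z}\in[\frac13,\frac23]$ with
\begin{equation}
\sum_zu_{h,z}\,|f_{h,z}-\tilde f_{h,z}|\le\epsilon u_h .
\label{eq:spare}
\end{equation}
Put $q_z=\min\{\hat f_h,\tilde f_{h,z}\}-2\epsilon\ge0$ and
\[
p_h=\sum_zq_zu_{h,z},\qquad d_h=u_hf_h-p_h,\qquad l_h=\hat f_hu_h-p_h=\sum_z(\hat f_h-q_z)u_{h,z}.
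\]
Thus $p_h$ is a common part of the two players' beliefs, and $d_h$ and $l_h$ are their remainders. By \eqref{eq:spare}, $d_h\ge\epsilon u_h$, and clearly $l_h\ge2\epsilon u_h$. Sublinearity gives
\[
\Delta(u_hf_h)\le\Delta(p_h)+\Delta(d_h),\qquad\hat f_h\sum_z\Delta(u_{h,z})\ge\Delta(p_h)+\Delta(l_h).
\]
So the bracket in $\Sigma_3$ is at most $\Delta(d_h)-\Delta(l_h)$. Define
\[
w_h^\pm=u_h\big((f_h-\hat f_h)_\pm+\delta_t\big),\qquad m_h=\min\{d_h,l_h\}-\delta_tu_h .
\]
Then $d_h=m_h+w_h^+$ and $l_h=m_h+w_h^-$. Also $\frac\epsilon2u_h\le m_h\le u_h$ and $\delta_tu_h\le w_h^\pm\le u_h$. By Lemma~\ref{lem:split}(iii),
\begin{align}
\Delta(d_h)-\Delta(l_h)&\le\Delta(w_h^+)+\big[\Delta(m_h)+\Delta(w_h^-)-\Delta(m_h+w_h^-)\big]\notag\\
&\le\Delta(w_h^+)+C\Psi\big(s\|l_h\|+t^2\|w_h^-\|\big).
\label{eq:terminal}
\end{align}
The right side is nonnegative, so the factor $a_h\le1$ can be dropped.

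By \eqref{eq:close}, the vectors $w_h^+$ at time $t$ sum to at most $2\delta_t\mu_t$, and so do the vectors $w_h^-$. Each is $Ct\Lambda$-close to $\mu_t$. By Lemma~\ref{lem:split}(ii), the terms $\Delta(w_h^+)$ at time $t$ add up to at most $C\Psi t\delta_t$.

It remains to bound $\sum_h\|l_h\|=2\epsilon+\E(\hat f_h-\tilde f_{h,z})_+$. Here the sum runs over all terminal histories, and the mean is over the arm under the prior $\pi$. Let $h_0$ be the ancestor of $h$ at time $t_0$. Then
\[
|\hat f_h-\tilde f_{h,z}|\le|\hat f_h-\hat f_{h_0}|+|\hat f_{h_0}-f_{h,z}(X_\tau)|+|f_{h,z}(X_\tau)-\tilde f_{h,z}|.
\]
The first term has mean at most $2\epsilon$ by \eqref{eq:move}. By the Markov property, $f_{h,z}(X_\tau)=\E[f_{h_0}(X_{t_0})\mid h,z,X_\tau]$. So the second term has mean at most $\delta_{t_0}$ by \eqref{eq:close}. The third has mean at most $\epsilon$ by \eqref{eq:spare}. Hence $\sum_h\|l_h\|\le6\epsilon$, and \eqref{eq:terminal} gives $\Sigma_3\le C\Psi(s\epsilon+\sum_tt^2\delta_t)$.

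\paragraph{Step 6: closing the inequality.} Take the supremum of \eqref{eq:three} over the starting time, the environment so far, $\pi$ and $f^0$. We get
\[
D\le(4s+C)\lambda+Cn\Lambda\Big(s\epsilon+\sum_{t\ge3s}t^2\delta_t\Big)D .
\]
We have $\sum_tt^2\delta_t\le Cn^2\rho^{2s}(s^2\gamma^{-2}+\gamma^{-6})$ and $\rho^s\le e^{-C_0\Lambda/24}$. Each of $n$, $1/\gamma$ and $\Lambda$ is at most $e^\Lambda$. So the coefficient of $D$ on the right is at most $CC_0^2e^{(12-C_0/24)\Lambda}$. This is at most $1/2$ for a large absolute $C_0$. Since $D$ is finite, $D\le(8s+2C)\lambda$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

We may assume $M>36\kappa$. Fix a relaxed solution and take $\alpha=1-5\sqrt{\kappa/M}$. Put $q_i=\alpha p_i$. Append dummy arms with $R_i=0$ and $0<q_i\le1$ until $\sum_iq_i=\alpha M$, and let $N$ count them too. Fix $T>H$. Let $\bar\E$ denote expectation with $t$ uniform on $\{0,\dots,T-1\}$, and drop the subscript $t$. We construct $T$-step policies for the arms in order. Let $b_i=\bar\E\,\mathbf 1\{Z_{i-1}=M\}$.

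\paragraph{One arm.} We claim that arm $i$ has a policy that respects the blocking and satisfies
\begin{align}
\bar\E\,a_ir_i(X_i)&\ge\alpha R_i(1-b_i-H/T),\label{eq:rew}\\
\bar\E\,a_iw(Z_{i-1})&\le q_i\,\bar\E\,w(Z_{i-1})+\kappa q_ib_i\qquad\text{for all }w:\{0,\dots,M\}\to[0,1].\label{eq:load}
\end{align}
A dummy arm achieves this by never playing. For a real arm, take $\sigma\in[0,1]$ and $0\le w\le1-\sigma$. Consider the environment $Z_{\cdot,i-1}$ with rewards $\sigma r_i$ and prices $w(Z_{t,i-1})$.

Let $\tilde\pi_t$ be the belief of the reference policy, which ignores the blocking. Compare $V_t(\tilde\pi_t)$ with the conditional mean of $V_{t+1}(\tilde\pi_{t+1})$. Use Theorem~\ref{thm:price} when the reference policy plays at a blocked step, and \eqref{eq:dp} otherwise. Summing over $t$ gives
\[
\E V_0(\tilde\pi_0)\ge\E\sum_{t<T}\tilde a_{t,i}\Big[(1-B_t)\big(\sigma r_i(X_{t,i})-w(Z_{t,i-1})\big)-B_t\kappa(1-\sigma)\Big].
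\]
The reference process is independent of the environment. So, by \eqref{eq:ref}, the optimal policy makes
\[
\sigma\big[\bar\E\,a_ir_i(X_i)-\alpha R_i(1-b_i-H/T)\big]+q_i\bar\E\,w(Z_{i-1})+(1-\sigma)\kappa q_ib_i-\bar\E\,a_iw(Z_{i-1})
\]
nonnegative. This expression is affine in $(\sigma,w)$, which ranges over a polytope. It is also affine in mixtures of the finitely many deterministic policies. By the minimax theorem, one mixture makes it nonnegative for all $(\sigma,w)$. The choices $\sigma=1$ and $\sigma=0$ give \eqref{eq:rew} and \eqref{eq:load}.

\paragraph{The cascade.} Let $I_i=\sum_{j\le i}q_jb_j$. Let $S_i$ be a sum of independent Bernoulli variables with means $q_1,\dots,q_i$. For a nondecreasing $1$-Lipschitz function $\varphi$ on $\mathbb Z$, apply \eqref{eq:load} with $w(z)=\varphi(z+1)-\varphi(z)$:
\[
\bar\E\varphi(Z_i)\le\bar\E\big[(1-q_i)\varphi(Z_{i-1})+q_i\varphi(Z_{i-1}+1)\big]+\kappa q_ib_i .
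\]
The function in brackets is again nondecreasing and $1$-Lipschitz. By induction,
\begin{equation}
\bar\E\varphi(Z_i)\le\E\varphi(S_i)+\kappa I_i .
\label{eq:compare}
\end{equation}

Put $d_i=M-\E S_i\ge5\sqrt{\kappa M}$ and $F(d)=\sqrt M\,e^{-d^2/(16M)}$. We show by induction that $I_i\le F(d_i)$, starting from $I_0=0$. Take $\varphi(z)=(z-\E S_i-d_i/2)_+$, so that $\varphi(M)=d_i/2$. Let $y=d_i/(4M)\le1$. Since $x_+\le e^{yx}/(ey)$ and $\E e^{y(S_i-\E S_i)}\le e^{My^2}$,
\[
\E\varphi(S_i)\le\frac{2M}{d_i}e^{-d_i^2/(16M)}\le\tfrac25F(d_i).
\]
Now \eqref{eq:compare} and $d_i^2\ge25\kappa M$ give
\[
b_{i+1}\le\frac2{d_i}\big(\tfrac25+\kappa\big)F(d_i)\le\frac{d_i}{8M}F(d_i)=-F'(d_i).
\]
The function $F$ is convex for $d\ge\sqrt{8M}$. Hence $I_{i+1}\le F(d_i)-q_{i+1}F'(d_i)\le F(d_{i+1})$. In particular $I_N\le\sqrt M$.

\paragraph{The reward.} The sequence $b_i$ is nondecreasing and $R_i/q_i$ is nonincreasing. Chebyshev's sum inequality with weights $q_i$ gives $\sum_iR_ib_i\le(\sum_iR_i)I_N/(\alpha M)$. By \eqref{eq:rew}, the reward per step is at least $(\alpha-M^{-1/2}-H/T)\sum_iR_i$. By stationarity, repeating the $T$-step policy and discarding old signals earns the same amount in the long run. Let $T\to\infty$ and take the supremum over relaxed solutions. \qed

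\subsection{Proof of Theorem~\ref{thm:catch}}

Fix an arm and a horizon $T$, and treat later steps as unblocked. Condition on the blocking sequence and on the internal randomization of the reference policy. Both are independent of the hidden chain and its signals. A record $\varrho$ then determines the time $t(\varrho)$ at which its last job ends, with $t(\emptyset)=0$. It also determines the next reference play time $t^*(\varrho)$ and the stage times $t_1=\max\{t(\varrho),t^*(\varrho)\},t_2,\dots$ of the next job.

\paragraph{The simulation is exact.} We compare the real system with a \emph{reference system}. There the reference policy is never blocked and receives true signals. Each of its plays is also given a \emph{mark}, defined below, which does not affect its actions. Its record lists the signals and marks, with the mark in place of the number of stages.

We prove by induction on the number of jobs that $\prob(\varrho,X_{t(\varrho)}=x)$ is the same in both systems. By construction, in both systems the event $\varrho$ depends on the hidden path only up to time $t(\varrho)$. So the induction hypothesis implies that, given $\varrho$, the process $(X_t)_{t\ge t(\varrho)}$ is the same Markov chain in both.

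Let $Y$ be the reference signal at $t^*(\varrho)$. In the reference system, define
\[
F_1(x,k)=\prob(Y=k\mid\varrho,X_{t_1}=x).
\]
States of probability zero are ignored throughout. Given the hidden path, $Y$ is independent of $\varrho$. So each row of $F_1$ is a mixture of rows of $Q$, and $F_1\ge\eta$. If $F_j$ is stochastic, Lemma~\ref{lem:forget} applied to its columns gives
\[
|G_j-A_jF_j|\le n^2\rho^{k_j}\le\eta/(2j^2).
\]
Hence the rows of $F_{j+1}$ sum to one, and $\min F_{j+1}\ge\min F_j-\eta/(2j^2)$. Since $\sum_j1/(2j^2)<1$, every $F_j$ is a positive stochastic matrix.

The mark is drawn sequentially. Suppose that it is at least $j$, that $Y=k$ and that $X_{t_{j+1}}=x$. Set it equal to $j$ with probability $G_j(x,k)/(2(A_jF_j)(x,k))$. This is at most one because $F_{j+1}\ge0$. The Markov property and induction on $j$ give
\begin{align*}
\prob(\text{mark}\ge j,\ Y=k,\ X_{t_j}=x\mid\varrho)&=2^{1-j}\,\prob(X_{t_j}=x\mid\varrho)\,F_j(x,k),\\
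\prob(\text{mark}=j,\ Y=k,\ X_{t_{j+1}}=x\mid\varrho)&=2^{-j}\,\prob(X_{t_{j+1}}=x\mid\varrho)\,G_j(x,k).
\end{align*}
In the real system the coins in step 4 are independent of everything else. So the last expression is also the probability that the job ends at stage $j$, with output $k$ and $X_{t_{j+1}}=x$. This completes the induction. Every quantity that the algorithm uses depends only on past blocking, so the policy is causal.

\paragraph{Reward and plays of one arm.} The real arm has no job in progress at time $t$ exactly when it produces a record with $t(\varrho)\le t<t^*(\varrho)$. These events are disjoint in both systems. On each of them, $r(X_t)$ has the same integral in both systems. In the reference system each of them implies $\tilde a_t=0$. Subtracting from $\E\,r(X_t)$ and using $r\ge0$, we get
\[
\E\big[r(X_t)\mathbf 1\{\text{a job is in progress at }t\}\big]\ge\E\,\tilde a_tr(X_t).
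\]
So at each unblocked step the arm earns, in expectation, at least the reference reward.

The expected number of jobs started before $T$ is at most the expected number of reference plays before $T$. Given the record, a job uses on average
\[
\sum_j2^{1-j}k_j\le2+48\gamma^{-2}\ln(8n^2/\eta)\le\bar k
\]
plays, where we used $\sum_j2^{-j}\ln j\le\ln2$. Now remove the conditioning. By \eqref{eq:ref} and $\alpha\bar k=1$, arm $i$ makes at most $p_iT$ plays before $T$ in expectation.

\paragraph{All arms.} Each blocked step of arm $i$ contains $M$ plays of earlier arms. So arm $i$ is blocked for at most $T\sum_{j<i}p_j/M$ steps in expectation. Its reward per step is therefore at least
\[
\alpha R_i\Big(1-\frac1M\sum_{j<i}p_j-\frac HT\Big).
\]
The ordering gives $R_ip_j\le R_jp_i$ for $j<i$. Hence
\[
\sum_i\sum_{j<i}R_ip_j\le\frac12\sum_iR_i\sum_jp_j\le\frac M2\sum_iR_i .
\]
Summing over the arms and letting $T\to\infty$ gives average reward at least $\frac\alpha2\sum_iR_i$. \qed

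\end{document}
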